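# Bounding Privacy Vulnerability to Socialbot Attacks: A Leave-One-Out Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Min-Friending problem asks how many friend requests a socialbot needs in order to collect expected benefit $Q$ from a partly hidden network. The main theorem of Li, Smith, Pan, Dinh and Thai states that the greedy strategy AReST reaches expected benefit $Q-1$ with approximation ratio $\delta\ln Q$, where $\delta$ bounds the factor by which an acceptance probability can change. We prove it with one union bound and one integral. As in their analysis, user states form a random realization drawn in advance, and AReST maximizes the expected marginal gain. The key step conditions on all users but one, which removes the need for curvature, adaptive submodularity and policy concatenation. With a randomized threshold stop, the same ratio holds against an optimum measured by its expected number of requests. We also treat acceptance driven by mutual friends, with independent edges. There a logarithmic ratio holds if requests may be repeated, while AReST can miss $Q-1$ if they may not.

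**Index Terms**—Socialbot Attacks; Adaptive Algorithms; Non-Submodularity; Stochastic Coverage.

## 1 Introduction

A socialbot collects private content from an online social network by befriending its users. The fewer requests it needs, the more vulnerable the network is. Li et al. [1] formalized this measure as the Min-Friending problem and proposed the adaptive greedy strategy AReST. The obstacle to analyzing it is that one observation may raise another user's chance of accepting, so expected gains need not diminish.

Their main result [1, Theorem 4] is that AReST nevertheless reaches benefit $Q-1$ with ratio $\delta\ln Q$. The proof defines two adaptive curvatures, establishes three lemmas about them, runs the optimal policy on top of the greedy one, and solves the resulting inequalities by a weighted summation.

We observe that the optimal policy need not be followed step by step. Once the states of all users except $u$ are fixed, it is settled which policies ask $u$, and so is the entire run of any policy that does not. Two adaptive policies can therefore be compared one user at a time.

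This paper contributes the following:

- A short proof of the $\delta\ln Q$ ratio in the setting of [1, Section 4.2], where the realization is drawn in advance and selection is by expected marginal gain.
- The same ratio, under a randomized threshold stop, against the *expected* cost of the optimum. This is how [1] defines Min-Friending, although its proof treats an optimum of fixed size.
- An analysis of the mutual-friend acceptance formula of [1] with independent edges. That formula does not come from a realization drawn in advance. Its claimed ratio holds with repeated requests and fails without them.

**Related Work.** The curvature technique of [1] also appears in [2]. The shortest earlier route we know adapts the argument of Golovin and Krause [3]. It bounds how much expected gains can grow, concatenates the greedy and optimal policies, and sums conditional gains along the concatenated decision tree. Fujii and Sakaue [4] isolate this comparison as the adaptive submodularity ratio, which must then be bounded for the problem at hand. Our Lemma 1 replaces these steps by a single conditioning. It relies on the benefit being a coverage function, so it does not supersede those works for general objectives.

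The closest precedent for Lemma 1 is due to Tang [5], who combines a union bound with a dependence ratio to compare an adaptive optimum with a *non-adaptive* solution. For independent states, [4] also derives an adaptive bound from the submodularity of each realization. The fact that a policy chooses an item before seeing its state is a standard tool [6]. Our addition is to apply it to two adaptive policies at once, under dependent states.

The pricing argument in Theorem 1 is the classical one for set cover [7]. Randomized threshold stopping is due to Esfandiari, Karbasi and Mirrokni [8] and was extended by Weitzman and Sabato [9]. Their bounds carry an additive 1 beside the optimal cost, which pricing avoids.

**Organization.** Section 2 gives the model and the algorithm. Section 3 contains the whole proof of the main theorem. Section 4 treats the mutual-friend formula, and Section 5 concludes.

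## 2 Problem Models and Preliminaries

### 2.1 Network Models

There are $n$ users and a set of potential directed edges between them. A random *realization* gives each user $u$ a state: either $u$ rejects the bot, or $u$ accepts and discloses which edges $(u,v)$ exist. States of different users may be dependent. Asking $u$ reveals the state of $u$. A *partial realization* $\omega$ lists the states of some users, and we consider only those of positive probability.

**Friend Request Acceptance Model.** For $\omega$ omitting $u$, let $\operatorname{accept}(u\mid\omega)$ be the conditional probability that $u$ accepts. As in the gain formula of [1], given $\omega$ and given that $u$ accepts, the edge $(u,v)$ exists with a fixed probability $p_{uv}$. The parameter $\delta\ge1$ of [1] satisfies

$$\operatorname{accept}(u\mid\omega')\le\delta\,\operatorname{accept}(u\mid\omega)\qquad\text{for all }\omega,\omega'\text{ omitting }u. \tag{1}$$

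**Information Benefit Model.** The bot earns $B_f(v)$ for each friend $v$, $B_{fof}(v)$ for each friend of a friend who is not a friend, and $B_i(e)$ for each disclosed edge $e$. All these values are non-negative, and $B_f\ge B_{fof}$.

This benefit is the weight of a union. Create items $v^\circ$, $v^\bullet$ and $e$, with weights $B_{fof}(v)$, $B_f(v)-B_{fof}(v)$ and $B_i(e)$. If $u$ rejects, let $C_u=\emptyset$. Otherwise let $C_u$ contain $u^\circ$ and $u^\bullet$, together with $v^\circ$ and $(u,v)$ for each existing edge $(u,v)$. Asking a set $F$ of users then earns $w\big(\bigcup_{u\in F}C_u\big)$, where $w$ denotes total weight.

For a fixed set $S$ of items, let $b(u,S)$ be the expected weight outside $S$ that $u$ yields upon accepting. By linearity it is determined by the $p_{uv}$, whatever has been observed. Thus, for every $\omega$ omitting $u$,

$$\mathbb E\big[w(C_u\setminus S)\mid\omega\big]=\operatorname{accept}(u\mid\omega)\,b(u,S). \tag{2}$$

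### 2.2 Problem Definition

A *policy* $\pi$ uses its observations, and possibly private coins, to choose the next user or to halt. Write $f_{avg}(\pi)$ for its expected benefit.

**Definition 1 (Min-Friending).** *Given $Q\ge1$, minimize the expected number of requests over policies $\pi$ with $f_{avg}(\pi)\ge Q$.*

Throughout, $\pi^*$ is any policy with $f_{avg}(\pi^*)\ge Q$, and $K$ is its random number of requests.

### 2.3 Algorithm Description

Having observed $\omega$ and collected the items $S$, AReST asks an unasked user attaining

$$g(\omega)=\max_{u\text{ unasked}}\ \operatorname{accept}(u\mid\omega)\,b(u,S).$$

Ties are broken in a fixed order, and $g(\omega)=0$ if nobody is left. By (2), $g(\omega)$ is the expected gain of AReST's next request.

This is the rule analyzed in [1, Section 4.2], and $b(u,S)$ is the term called $P_2$ in [1]. The pseudocode there adds a look-ahead term $P_1$ to $P_2$, which the analysis omits. We return to it in Section 4. As in the proof in [1], the run is cut off where its expected benefit reaches $Q-1$.

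## 3 Theoretical Performance Analysis

We first show that a policy far short of $Q$ leaves a valuable request unsent. We then add up the prices that AReST pays for its benefit.

**Lemma 1.** *If a policy $\pi$ halts with the random partial realization $\omega$, then*

$$Q-f_{avg}(\pi)\le\delta\,\mathbb E\big[K\,g(\omega)\big]. \tag{3}$$

*Proof.* Run $\pi$ and $\pi^*$ separately on the same realization, and let $S$ and $S^*$ be the sets of items they collect. Let $I_u$ indicate that $\pi^*$ asks $u$ and $\pi$ does not. The union bound gives

$$w(S^*)-w(S)\le\sum_u I_u\,w(C_u\setminus S).$$

Fix $u$. Condition on the private coins and on the states $\omega'$ of all other users. A policy does not see the state of $u$ before asking $u$, so $I_u$ is now determined. If $I_u=1$, then $\pi$ never sees that state, so $\omega$ and $S$ are determined too. In that case, by (2) and (1), the conditional mean of $w(C_u\setminus S)$ is

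$$\operatorname{accept}(u\mid\omega')\,b(u,S)\le\delta\,\operatorname{accept}(u\mid\omega)\,b(u,S)\le\delta\,g(\omega).$$

Hence the $u$-th term has mean at most $\delta\,\mathbb E[I_u\,g(\omega)]$. Sum over $u$ and use $\sum_u I_u\le K$. □

**Theorem 1.** *In the model of Section 2, AReST reaches expected benefit at least $Q-1$ with an expected number of requests at most*

*(a) $\delta k\ln Q$, if $K\le k$ always and AReST halts after a suitable number $l$ of requests;*

*(b) $\delta\,\mathbb E[K]\ln Q$, if AReST halts as soon as $g(\omega)\le\lambda$, for a suitable $\lambda$.*

*Here $l$ or $\lambda$ is chosen between two values by one coin toss, and does not depend on $\pi^*$.*

*Proof.* Let $\Lambda=\delta k$ in (a) and $\Lambda=\delta\,\mathbb E[K]$ in (b). Start from the run that sends no request, and lengthen it in stages. We claim that a stage starting at expected benefit $x<Q$ pays at most $\Lambda/(Q-x)$ expected requests per unit of expected benefit gained.

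(a) A stage raises $l$ by one. It costs one request and gains $\mathbb E[g(\omega)]$, which is at least $(Q-x)/\Lambda$ by (3).

(b) Let $\lambda$ descend through the finitely many values of $g$, from the largest to $0$. The current run halts with $g(\omega)\le\lambda$, so (3) gives $\lambda\ge(Q-x)/\Lambda$. A stage moves to the next value. Every request it adds has expected gain above that value, and hence at least $\lambda$.

Eventually $x$ exceeds $Q-1$: in (a) each stage until then gains at least $1/\Lambda$, and in (b) we have $x\ge Q$ when $\lambda=0$. Perform the stage that crosses $Q-1$ only with the probability that makes the expected benefit exactly $Q-1$. This scales its cost and its gain equally. Since $\Lambda/(Q-x)$ increases with $x$, the total expected cost is at most

$$\int_0^{Q-1}\frac{\Lambda}{Q-x}\,dx=\Lambda\ln Q. \qquad\square$$

Part (a) is Theorem 4 of [1], with the coin toss realizing the real-valued run length used there. Without the toss, $\lceil\delta k\ln Q\rceil$ requests suffice. Part (b) gives the same ratio against the optimum of Definition 1.

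**Corollary 1.** *In the model of Section 2, if every acceptance probability is at least $\rho_0>0$, then Theorem 1 holds with ratio $\rho_0^{-1}\ln Q$.*

*Proof.* Inequality (1) holds with $\delta=1/\rho_0$. □

## 4 Mutual-Friend Acceptance: An Extension

This section is not needed for Theorem 1. Corollary 3 of [1] applies the ratio $\rho_0^{-1}\ln Q$ to the Expected Triadic Closure (ETC) formula

$$\operatorname{accept}(u\mid\omega)=\min\{1,\ \rho_0+\rho_1\ln(1+\mu)\}.$$

Here $\mu$ is the expected number of mutual friends of $u$ and the bot given $\omega$, with $\rho_0=0.18014571$ and $\rho_1=0.22805837$.

This quantity starts at $\rho_0$, never falls below it, and can rise. Conditional probabilities must average to their initial value, so the formula does not in general describe a realization drawn in advance. We therefore analyze it directly. Edges exist independently, and each request is decided by a fresh coin with the ETC probability. The function $b$ is unchanged.

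We also consider the score $\operatorname{accept}(u\mid\omega)\,(P_1+b(u,S))$ from the pseudocode of [1]. Let $m$ be the largest $b(v,S)$ over non-friends $v$, or $0$ if there are none. The term $P_1$ averages, over non-friends $v$ adjacent to $u$, a product of three factors:

- the probability $p_{uv}$;
- the rise in the acceptance probability of $v$ caused by befriending $u$, which is at most $\rho_1\ln2$;
- the expected gain from befriending $v$ after $u$, which is at most $m$.

We use only the resulting bound

$$0\le P_1\le(\rho_1\ln2)\,m. \tag{4}$$

**Theorem 2.** *Assume ETC acceptance, independent edges and $\mathbb E[K]<\infty$.*

*(i) If all policies may ask again after a rejection, Theorem 1 holds with $1/\rho_0$ in place of $\delta$. If the score includes $P_1$, it holds with $46$ in place of $\delta$, where $g$ denotes the expected gain of the next request.*

*(ii) If each user may be asked only once and $\rho_0Q\ge1$, then AReST without $P_1$ can be halted with expected benefit at least $\rho_0Q-1$ and at most $\mathbb E[K]\ln(\rho_0Q)$ expected requests.*

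*(iii) If each user may be asked only once, then for every $Q\ge2$ there is a feasible instance on which AReST, with or without $P_1$, never reaches expected benefit $Q-1$.*

*Proof.* Let $\pi$ be AReST with any halting rule. Its expected length is at most $n/\rho_0$. Run $\pi$ and $\pi^*$ on the same edges with independent coins. Let $A$ and $A^*$ be their sets of friends, and let $S$ be the set of items collected by $\pi$.

Apply the union bound over $A^*\setminus A$. For the term of $u$, condition on all coins and on all edges not leaving $u$. The edges leaving $u$ stay hidden until $u$ accepts, so this determines whether $u\in A^*\setminus A$ and, if so, determines $S$. Therefore

$$Q-f_{avg}(\pi)\le\mathbb E\sum_{u\in A^*\setminus A}b(u,S). \tag{5}$$

(i) The sum in (5) is at most $Km$. Every non-friend can be asked, so the top score is at least $\rho_0m$. Without $P_1$, this says $g\ge\rho_0m$. With $P_1$, (4) gives $g\ge(\rho_0-\rho_1\ln2)\,m\ge m/46$. So (3) holds with the stated constants. Moreover, $g$ depends only on the current friends and their edges, and so takes finitely many values. The proof of Theorem 1 now applies.

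(ii) Users that $\pi$ never asks contribute at most $Kg(\omega)/\rho_0$ to the sum in (5). Every other user in the sum rejected $\pi$. Consider a request of $\pi$ to $u$, sent with acceptance probability $a$ when the collected set is $S'\subseteq S$. Since $b(u,S)\le b(u,S')$, its expected contribution is at most

$$(1-a)\,b(u,S')\le(\rho_0^{-1}-1)\,a\,b(u,S').$$

The terms $a\,b(u,S')$ sum in expectation to $f_{avg}(\pi)$. Hence $\rho_0Q-f_{avg}(\pi)\le\mathbb E[Kg(\omega)]$. This is (3) with target $\rho_0Q$ and $\delta=1$, so the proof of Theorem 1(b) applies.

(iii) Give one user $t$ the benefit $B_f(t)=2Q$, and set all other benefits to zero. Join $t$ to $N$ further users by edges of probability one in both directions. If those users are asked first, the probability that $t$ then accepts tends to $1$ as $N\to\infty$. So the instance is feasible for large $N$.

Initially $t$ has score at least $2\rho_0Q$. By (4), every other score is at most $2\rho_0Q\,\rho_1\ln2$, which is smaller. Thus AReST asks $t$ first, and its expected benefit never exceeds $2\rho_0Q<Q-1$. □

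## 5 Conclusion

The $\delta\ln Q$ guarantee for AReST follows from the set cover pricing argument once two policies are compared by leaving out one user. For realizations drawn in advance, this gives the ratio against both fixed-size and expected-cost optima. Under ETC acceptance with independent edges, the same comparison gives ratio $\rho_0^{-1}\ln Q$ when requests may be repeated. Without repetition the guarantee of benefit $Q-1$ fails, although benefit $\rho_0Q-1$ can still be reached.
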